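# Minimax Rates and Saturation at Smoothness Two for Gaussian Kernel Ranking with a Rare Class Representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

On unbalanced data, a kernel ranking function becomes much smaller when its kernel functions are centred at the rare examples only, as in the method RankRC. We determine the statistical price of this restriction for the Gaussian kernel. Suppose that there are $m_+$ rare examples and at least as many majority examples in $\mathbb R^D$, that the support of the rare class has dimension at most $d$, and that the class-balanced posterior probability extends to an $s$-Hölder function from $\mathbb R^D$ to $[0,1]$. For $s\le 2$ we prove that RankRC with the squared ranking loss attains the minimax AUC regret $m_+^{-s/(2s+d)}$, up to logarithmic factors, with no further assumption on the majority class. The threshold $s=2$ is sharp when $D>d$ and the imbalance is at most polynomial. In that case there are infinitely smooth problems on which RankRC has regret at least $m_+^{-2/(4+d)}$, up to logarithmic factors, for every bandwidth and penalty, and for the squared, hinge, logistic and other standard losses. With the squared loss, the minimax rate is recovered for every $s$ in two situations: when the majority class has a density bounded below wherever the posterior is positive, and when $m_+$ majority kernel functions are added.

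*Keywords:* rare class, AUC, ranking loss, Gaussian kernel, Nyström approximation, minimax rate, saturation

## 1. Introduction

In fraud detection, medical screening and similar applications, the cases of interest form a small part of a large data set. Performance is then usually measured by the area under the ROC curve (AUC), which leads to pairwise methods such as RankSVM (Herbrich et al., 2000). The kernel version of RankSVM uses one kernel function per example, so almost all of its cost is spent on the majority class.

A widely used remedy is to place kernel functions at the rare examples only. It appears in LAGO (Zhu et al., 2006) and in RankRC (Tayal et al., 2015). Density ratio estimators likewise centre their basis at the numerator sample (Sugiyama et al., 2008; Kanamori et al., 2009). Tayal et al. (2018) identify RankRC with a Nyström approximation and bound its distance from RankSVM by the proportions of omitted examples. Because RankRC omits the whole majority class, their bound does not decrease with the sample size. It leaves open how much AUC the restriction costs.

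Existing learning theory does not settle this question. Optimal rates for Gaussian kernels, including adaptation to intrinsic dimension, are known for the full expansion (Eberts and Steinwart, 2013; Hamm and Steinwart, 2021). Minimax rates for ranking have been obtained for plug-in rules (Clémençon and Robbiano, 2011). Nyström approximation preserves optimal rates when its centres are sampled from all of the training data (Rudi et al., 2015; Della Vecchia et al., 2024), and extensions to covariate shift control the importance weights (Della Vecchia et al., 2025). In RankRC the centres come from one class, while the error is measured on both. The importance weights can be unbounded, and much of the majority class can lie where no centre is ever drawn.

The objective of this paper is to find when the rare class representation is statistically free. We use the Gaussian kernel, and rates are stated up to logarithmic factors. Here $s$ is the smoothness of the balanced posterior probability and $d$ is the dimension of the rare class, both defined in Section 2. Our contributions are as follows.

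- For $s\le2$, RankRC with the squared ranking loss attains the minimax rate $m_+^{-s/(2s+d)}$. The majority class need not have a density, bounded support or low dimension. A subset of about $m_+^{d/(2s+d)}$ rare examples is enough as centres.
- The same estimator is minimax optimal for every $s$ if the majority class has a density bounded below wherever the posterior is positive. This is a weak form of the flat background heuristic that motivated RankRC.
- Without such a condition, RankRC saturates. If the ambient dimension exceeds $d$ and the imbalance is polynomial, its worst-case rate for $s>2$ is $m_+^{-2/(4+d)}$. The lower bound holds for all tuning parameters and for a class of losses that includes those of Tayal et al. (2018).
- Adding $m_+$ majority kernel functions restores the minimax rate for every $s$, with the squared loss. The saturation is therefore due to the representation.

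Section 2 introduces the setting. Section 3 proves the upper bounds for RankRC. Section 4 treats centres from both classes and gives the minimax lower bound. Section 5 constructs the saturation example, and Section 6 concludes.

## 2. AUC Regret, Ranking Loss, and the Rare Class Representation

### 2.1. AUC regret and the class of problems

We observe $m_+$ independent rare examples from $P_+$ and, independently, $m_-\ge m_+$ independent majority examples from $P_-$. Both are distributions on $\mathbb R^D$. The index $i$ runs over rare examples and $j$ over majority examples. Let

$$\mu=\tfrac12(P_++P_-),\qquad \eta=\frac{dP_+}{d(P_++P_-)},$$

so that $P_+=2\eta\mu$ and $P_-=2(1-\eta)\mu$. The balanced posterior $\eta$ is an increasing function of the likelihood ratio. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

With ties counted as one half,

$$\mathrm{AUC}(f)=\tfrac12+\iint(\eta(x)-\eta(x'))\,\mathrm{sign}(f(x)-f(x'))\,d\mu(x)\,d\mu(x').$$

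Thus $\eta$ is optimal. For every constant $b$, the regret $\mathrm{Reg}(f)=\mathrm{AUC}(\eta)-\mathrm{AUC}(f)$ satisfies

$$2\iint(\eta(x)-\eta(x'))_+\,\mathbb I[f(x)\le f(x')]\,d\mu\,d\mu\ \le\ \mathrm{Reg}(f)\ \le\ 4\|f+b-\eta\|_\mu. \tag{1}$$

The upper bound holds because a misordered or tied pair has $|\eta(x)-\eta(x')|\le|(f+b-\eta)(x)-(f+b-\eta)(x')|$; compare Clémençon et al. (2008).

Fix $s>0$, an integer $1\le d\le D$, and constants $L,C_0>0$. The class $\mathcal P(s,d)$ consists of the pairs $(P_+,P_-)$ with the following two properties.

**(A1)** There is a version $\eta:\mathbb R^D\to[0,1]$ such that, for every $x$, some polynomial $p_x$ of degree less than $s$ satisfies $|\eta(x+h)-p_x(h)|\le L|h|^s$ for all $h$.

**(A2)** For every $0<\rho\le1$, the support $\Sigma$ of $P_+$ is covered by $C_0\rho^{-d}$ balls of radius $\rho$.

Note that (A1) requires $\eta\ge0$ also away from the data. Note too that $\eta=0$ holds $\mu$-almost everywhere outside $\Sigma$.

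The letters $c,C$ denote positive constants that depend only on the fixed parameters. We write $a\lesssim b$ for $a\le C(\log m_+)^Cb$. Since the regret is at most one, we may assume in proofs that $m_+$ is large.

### 2.2. RankRC

Let $k(x,x')=\exp(-|x-x'|^2/\sigma^2)$, let $H$ be its reproducing kernel Hilbert space with norm $\|\cdot\|$, and write $k_x=k(x,\cdot)$. For a set $\mathcal R$ of training examples, put $\mathcal S_{\mathcal R}=\mathrm{span}\{k_x:x\in\mathcal R\}$. For a convex loss $\ell\ge0$ and $\lambda>0$, define

$$\hat f_{\mathcal R}=\arg\min_{f\in\mathcal S_{\mathcal R}}\ \frac1{m_+m_-}\sum_{i,j}\ell\big(f(x_i)-f(x_j)\big)+\frac\lambda2\|f\|^2. \tag{2}$$

RankRC is the choice $\mathcal R=\mathcal R_+$, the set of rare examples. We abbreviate its space and its solution by $\mathcal S_+$ and $\hat f_+$.

The pairwise hinge loss is not consistent for AUC in general, whereas the squared loss $\ell(z)=(1-z)^2$ is (Gao and Zhou, 2015). Our upper bounds therefore use the squared loss.

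Let $\hat E_+$ and $\hat E_-$ be the two sample averages, and let $\hat E=\frac12(\hat E_++\hat E_-)$. Let $y$ be $1$ on rare examples and $0$ on majority examples. The next lemma is the familiar equivalence between Fisher's discriminant and least squares.

**Lemma 1.** *Let $\ell(z)=(1-z)^2$ and $\lambda=4\nu$. If $(\tilde f,\tilde b)$ minimizes $\hat E(y-f-b)^2+\nu\|f\|^2$ over $\mathcal S_{\mathcal R}\times\mathbb R$, then $\hat f_{\mathcal R}$ is a positive multiple of $\tilde f$.*

PROOF. Under $\hat E$, put $c(f)=\mathrm{Cov}(f,y)$ and $Q(f)=\mathrm{Var}(f)+\nu\|f\|^2$. The objective in (2) equals $1-8c(f)+8c(f)^2+2Q(f)$. The function $\tilde f$ minimizes $Q(f)-2c(f)$, so $Q(\tilde f,\cdot)=c(\cdot)$ on $\mathcal S_{\mathcal R}$ and $c(\tilde f)\ge0$. The optimality condition for (2) is $Q(f,\cdot)=(2-4c(f))c(\cdot)$, and $f=2\tilde f/(1+4c(\tilde f))$ solves it. □

## 3. Theoretical Comparison of RankRC with the Optimal Ranking

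In Sections 3 and 4 the loss is $(1-z)^2$, and

$$\sigma=m_+^{-1/(2s+d)},\qquad \nu=\frac{A\log m_+}{m_+},\qquad\lambda=4\nu, \tag{3}$$

where $A$ is a sufficiently large absolute constant. In particular, $\sigma^s=(m_+\sigma^d)^{-1/2}$. We also put

$$n=\lceil\log m_+\rceil,\qquad r=4\sigma(\log m_+)^{3/2},\qquad U=\{z:\mathrm{dist}(z,\Sigma)\le r\}.$$

By (A2), the volume of $U$ satisfies $|U|\lesssim\sigma^{D-d}$.

We need three standard facts. First, let $G_\sigma(x)=(\pi\sigma^2)^{-D/2}e^{-|x|^2/\sigma^2}$. For a bounded integrable function $\psi$,

$$G_\sigma*\psi=(\pi\sigma^2)^{-D/2}\!\int\psi(z)k_z\,dz,\qquad\|G_\sigma*\psi\|^2\le(\pi\sigma^2)^{-D/2}\|\psi\|_1\|\psi\|_\infty. \tag{4}$$

Second, a directional derivative of order $n$ of $u\in H$ is bounded by $(2/\sigma)^n\sqrt{n!}\,\|u\|$. Hence the Taylor polynomial $q$ of $u$ at $x_0$, of degree less than $n$, satisfies

$$|u(x)-q(x)|\le\epsilon_n\|u\|\quad\text{for }|x-x_0|\le\sigma,\qquad\epsilon_n=2^n/\sqrt{n!}. \tag{5}$$

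For every fixed $C$, the quantity $C^n\epsilon_n$ decays faster than any power of $m_+$.

Third, let $\bar H=H\oplus\mathbb R$. Its elements are functions $w=f+b$, with $\|w\|^2=\|f\|^2+b^2$. Its feature vector $\bar k_x=(k_x,1)$ has squared norm $2$. Take $M$ independent points from a distribution $P$, and let $\hat P$ be their empirical distribution. For $0<\nu\le1$, with probability at least $1-C\nu^{-1}e^{-cM\nu}$, where $c,C$ are absolute, all $w\in\bar H$ satisfy

$$\tfrac12\Big(\int w^2dP+\nu\|w\|^2\Big)\le\int w^2d\hat P+\nu\|w\|^2\le\tfrac32\Big(\int w^2dP+\nu\|w\|^2\Big). \tag{6}$$

This is the usual consequence of the operator Bernstein inequality with intrinsic dimension (Tropp, 2015, Chapter 7; Minsker, 2017). Let $\mathcal E$ be the event that (6) holds for the rare sample, the majority sample, and the first $m_+$ majority examples. For large $A$, its probability is at least $1-1/m_+$.

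The next lemma reduces the analysis to an approximation problem. The argument is standard, except that only the dimension of the rare class enters the variance.

**Lemma 2.** *Let $(P_+,P_-)\in\mathcal P(s,d)$, and let $F\in H$ be nonrandom with $\|F\|_\infty\le C$. Let $\mathcal R$ be any set of examples, possibly chosen from the data. Suppose that, with probability at least $1-1/m_+$, some $g\in\mathcal S_{\mathcal R}$ satisfies $\|g\|\le\|F\|$ and $\|g-F\|_\mu\le\varepsilon$. Then*

$$\mathbb E\,\mathrm{Reg}(\hat f_{\mathcal R})\lesssim\|F-\eta\|_\mu+\varepsilon+m_+^{-1/2}\big(\|F\|+\sigma^{-d/2}\big).$$

PROOF. Define

$$\|w\|_*^2=\|w\|_\mu^2+\nu\|w\|^2,\qquad Z=\sup_{\|w\|_*\le1}\big|\hat E[(y-F)w]\big|.$$

Work on the intersection of $\mathcal E$ with the event in the statement. Put $u=\tilde f+\tilde b-F$ and $v=g-F$. Comparing $(\tilde f,\tilde b)$ with $(g,0)$ in Lemma 1 gives

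$$\hat Eu^2+\nu\|\tilde f\|^2\le\hat Ev^2+\nu\|g\|^2+2Z(\|u\|_*+\|v\|_*).$$

Since $\tilde b=\hat E(y-\tilde f)$, we have $|\tilde b|\le1+\|\tilde f\|$. Thus $\|u\|^2\le4\|\tilde f\|^2+2\|F\|^2+2$. Applying (6) to $u$ and $v$ now yields

$$\tfrac12\|u\|_*^2\le6\|v\|_*^2+8Z(\|u\|_*+\|v\|_*)+6\nu(1+\|F\|^2).$$

Consequently,

$$\|u\|_\mu\le C\big(Z+\varepsilon+\sqrt\nu\,(1+\|F\|)\big). \tag{7}$$

It remains to bound $Z$. Let $V_+$ and $V_\mu$ be the second moment operators of $\bar k_x$ under $P_+$ and $\mu$. Put $\Lambda(x)=\langle\bar k_x,(V_\mu+\nu)^{-1}\bar k_x\rangle$, so that $\Lambda\le2/\nu$. The mean of $\hat E[(y-F)w]$ is $\int(\eta-F)w\,d\mu$. By independence,

$$\mathbb EZ^2\le\|F-\eta\|_\mu^2+\frac1{4m_+}\int(1-F)^2\Lambda\,dP_++\frac1{4m_-}\int F^2\Lambda\,dP_-.$$

Use $F^2\le2\eta^2+2(F-\eta)^2$, the inequality $\eta^2P_-\le P_+$, and $m_-\nu\ge1$. This gives

$$\mathbb EZ^2\le C\|F-\eta\|_\mu^2+\frac C{m_+}\int\Lambda\,dP_+.$$

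Since $V_\mu\succeq V_+/2$, the last integral is at most $2\,\mathrm{tr}\,V_+(V_++\nu)^{-1}$.

Cover $\Sigma$ by $C_0\sigma^{-d}$ balls of radius $\sigma$. Let $H_0\subset H$ consist of the functions whose Taylor polynomials of degree less than $n$ vanish at all the centres. Its codimension in $\bar H$ is at most $1+C_0\sigma^{-d}n^D$. By (5), the projection of $\bar k_x$ onto $H_0$ has norm at most $\epsilon_n$ for $x\in\Sigma$. Evaluating the trace in an orthonormal basis adapted to $H_0$ gives

$$\mathrm{tr}\,V_+(V_++\nu)^{-1}\le1+C_0\sigma^{-d}n^D+\epsilon_n^2/\nu\lesssim\sigma^{-d}.$$

Combine this with (7), (1) and Lemma 1. The excluded event contributes at most $2/m_+$. □

A ridge fit at the rare examples has small error under $P_+$. We must also control its error under $P_-$, in regions that contain no rare examples. For this we show that the fit is local, however the examples are arranged.

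The proof adapts the conjugation argument of Combes and Thomas (1973). Earlier decay estimates depend polynomially on the condition number (Demko et al., 1984), or concern elliptic kernels on homogeneous point sets (Schäfer et al., 2021).

**Lemma 3.** *Let $x_1,\dots,x_M\in\mathbb R^D$, with $M\ge3$, have kernel matrix $K$. For $\gamma\ge1$ define*

$$\Gamma_z(x)=k(z,x)-\sum_{a,b}k(z,x_a)\,[(K+\gamma I)^{-1}]_{ab}\,k(x_b,x).$$

*Then, for all $x$ and $z$,*

$$|\Gamma_z(x)|\le4M^2\exp\Big(-\frac{|x-z|}{\sigma\sqrt{\log M}}\Big).$$

PROOF. Rescale so that $\sigma=1$. Let $\theta\in\mathbb R^D$ have norm $t=(\log M)^{-1/2}\le1$, and let $W=\mathrm{diag}(e^{\theta\cdot x_a})$. For $\omega\sim N(0,2I)$,

$$e^{\theta\cdot x-|x|^2}=e^{t^2/4}\,\mathbb E\,e^{\mathrm i\omega\cdot(x-\theta/2)}.$$

Hence every real vector $v$ satisfies

$$v^TWKW^{-1}v=e^{t^2/4}\,\mathbb E\Big[\cos\Big(\frac{\omega\cdot\theta}2\Big)\Big|\sum_av_ae^{\mathrm i\omega\cdot x_a}\Big|^2\Big]\ge-e^{1/4}M|v|^2\,\mathbb P(|\omega\cdot\theta|>\pi).$$

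The probability is at most $M^{-\pi^2/4}$, so the right side is at least $-|v|^2/2$. It follows that $v^TW(K+\gamma I)W^{-1}v\ge|v|^2/2$. Therefore $W(K+\gamma I)^{-1}W^{-1}$ has operator norm at most $2$.

Taking $\theta$ in the direction of $x_a-x_b$ gives

$$|[(K+\gamma I)^{-1}]_{ab}|\le2e^{-t|x_a-x_b|}.$$

Finally, $k(x,x')\le e^{1/4}e^{-t|x-x'|}$. The triangle inequality then bounds $|\Gamma_z(x)|$ by $(e^{1/4}+2e^{1/2}M^2)e^{-t|x-z|}$, which proves the claim. □

The other ingredient is specific to $s\le2$. In that range $p_x$ is affine, so $\eta(z)+\eta(2x-z)-2\eta(x)\le2L|z-x|^s$. Since $\eta\ge0$,

$$\eta(z)\le2\eta(x)+2L|z-x|^s. \tag{8}$$

Inequalities of this kind go back to Glaeser (1963); see also Ray and Schmidt-Hieber (2017). For $s>2$, (8) fails when $\eta$ has a quadratic zero.

**Theorem 4.** *Let $0<s\le2$. With the squared loss and the parameters* (3)*, RankRC satisfies*

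$$\sup_{\mathcal P(s,d)}\mathbb E\,\mathrm{Reg}(\hat f_+)\lesssim m_+^{-s/(2s+d)}.$$

PROOF. Put

$$\tau=4Lr^s,\qquad\psi=\eta\,\mathbb I[\eta\ge\tau]\,\mathbb I_U,\qquad F=G_\sigma*\psi.$$

Then $0\le F\le1$, and $\|F\|^2\lesssim\sigma^{-d}$ by (4). By (A1) and the symmetry of $G_\sigma$, we have $\|G_\sigma*\eta-\eta\|_\infty\le C\sigma^s$.

If $x\in\Sigma$, then $B(x,r)\subset U$, so $|F(x)-G_\sigma*\eta(x)|\le\tau+1/m_+$. If $\eta(x)=0$, then $0\le F(x)\le G_\sigma*\eta(x)\le C\sigma^s$. These two cases cover $\mu$-almost every $x$. Hence $\|F-\eta\|_\mu\lesssim\sigma^s$.

Let $T=\sum_ik_{x_i}\otimes k_{x_i}$, where the sum is over the rare examples, and let $\gamma=m_+\nu\ge1$. Define $g=T(T+\gamma)^{-1}F$. Then $g\in\mathcal S_+$ and $\|g\|\le\|F\|$. For these points, the function in Lemma 3 is $\Gamma_z=\gamma(T+\gamma)^{-1}k_z$. By (4),

$$(F-g)(x)=(\pi\sigma^2)^{-D/2}\int\psi(z)\Gamma_z(x)\,dz. \tag{9}$$

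Write (9) as $u_1(x)+u_2(x)$, where $u_1$ integrates over $|z-x|\le r$ and $u_2$ over the remaining $z$. Lemma 3 gives

$$\|u_2\|_\infty\le C\sigma^{-D}|U|\,m_+^{-2}\lesssim1/m_+.$$

To bound $u_1$, observe that

$$\sum_i\Gamma_z(x_i)^2+\gamma\|\Gamma_z\|^2=\langle\Gamma_z,(T+\gamma)\Gamma_z\rangle=\gamma\,\Gamma_z(z)\le\gamma.$$

On $\mathcal E$, inequality (6) therefore gives $\int\Gamma_z^2\,dP_+\le2\nu$ for every $z$.

If $\psi(z)\ne0$, then $\eta(z)\ge\tau$, and (8) shows that $\eta\ge\eta(z)/4$ throughout $B(z,r)$. On this ball we thus have $\mu\le2P_+/\eta(z)$, so

$$\int_{B(z,r)}\Gamma_z^2\,d\mu\le\frac{4\nu}{\eta(z)}.$$

By the Cauchy–Schwarz inequality and Fubini's theorem,

$$\|u_1\|_\mu^2\le C\sigma^{-2D}r^D\int\psi(z)^2\int_{B(z,r)}\Gamma_z^2\,d\mu\,dz\le C\sigma^{-2D}r^D\,\nu\,|U|\lesssim\frac1{m_+\sigma^d}.$$

Thus $\|g-F\|_\mu\lesssim\sigma^s$ on $\mathcal E$. Lemma 2 completes the proof. □

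Tayal et al. (2018) suggest selecting fewer than $m_+$ centres from within the rare class. This can be done without changing the rate.

**Corollary 5.** *In the setting of Theorem 4, there is a set $\mathcal R\subseteq\mathcal R_+$, determined by the rare examples, such that $|\mathcal R|\lesssim m_+^{d/(2s+d)}$ and $\hat f_{\mathcal R}$ satisfies the same bound.*

PROOF. By (A2), a maximal subset of the rare examples with mutual distances greater than $\sigma$ has at most $C\sigma^{-d}$ elements. Group each rare example with such an element $x_0$ within distance $\sigma$.

In each group, represent $x_i$ by the vector of monomials in $x_i-x_0$ of degree less than $n$. Among these vectors, select a basis of their span with maximal volume, and put the corresponding examples in $\mathcal R$. This selects at most $n^D$ examples per group. By Cramer's rule, every vector of the group is a combination of the selected ones with coefficients in $[-1,1]$. Hence (5) gives

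$$\mathrm{dist}_H(k_{x_i},\mathcal S_{\mathcal R})\le(1+n^D)\epsilon_n\le m_+^{-2}.$$

The function $g$ in the proof of Theorem 4 has coefficient vector $(K+\gamma I)^{-1}(F(x_i))_i$, whose $\ell_1$ norm is at most $m_+$. Its projection onto $\mathcal S_{\mathcal R}$ is therefore within $1/m_+$ of $g$ in $H$. Apply Lemma 2 to this projection. □

For larger $s$ we need a smoothing operator of higher order. Convolution with $G_1$ is a bijection on the polynomials of degree less than $s$, and evaluations in the unit ball span the dual of that space. So there are finitely many numbers $a_l$ and points $v_l$, with $|v_l|\le1$, such that $\sum_la_l\,(G_1*p)(v_l)=p(0)$ for all these polynomials. Put $\mathcal T_\sigma\varphi(z)=\sum_la_l\varphi(z+\sigma v_l)$. By (A1), for every $\sigma>0$,

$$\|G_\sigma*\mathcal T_\sigma\eta-\eta\|_\infty\le C\sigma^s. \tag{10}$$

**Theorem 6.** *Let $s>0$ and $d=D$. Consider the pairs in $\mathcal P(s,D)$ for which $P_-$ dominates $c_0$ times Lebesgue measure on $\Omega=\{\eta>0\}$, where $c_0>0$ is fixed. With the squared loss and the parameters* (3)*, uniformly over these pairs,*

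$$\mathbb E\,\mathrm{Reg}(\hat f_+)\lesssim m_+^{-s/(2s+D)}.$$

PROOF. Put $\tau=4L\sigma^s$, $\psi=\mathcal T_\sigma(\eta\,\mathbb I[\eta\ge\tau])$ and $F=G_\sigma*\psi$. Since $|\Omega|\le1/c_0$, both $\|\psi\|_1$ and $\|\psi\|_\infty$ are bounded. Hence $\|F\|^2\le C\sigma^{-D}$ by (4), and $\|F-\eta\|_\infty\le C\sigma^s$ by (10).

Fix a grid of cubes of side $\rho=\sigma/\log^3m_+$. At most $\rho^{-D}/c_0$ of them lie in $\{\eta\ge L\sigma^s\}$. Since $P_+\ge\eta P_-$, the expected number of rare examples in each of these is at least

$$c_0Lm_+\sigma^s\rho^D=c_0L\sigma^{-s}/\log^{3D}m_+.$$

With probability at least $1-1/m_+$, each of them contains a rare example. We work on this event.

Suppose that $\psi(z)\ne0$. Then $\eta(w)\ge\tau$ for some $w$ with $|w-z|\le\sigma$. The maximum of $|p_w(h)|$ over $|h|\le\sigma$ is at least $\tau$. By equivalence of norms on polynomials of bounded degree, $B(w,\sigma)$ contains an axis-parallel cube $Q$ of side $c\sigma$ on which $|p_w(\cdot-w)|\ge\tau/2$. On $Q$ we have $\eta\ge L\sigma^s$. Every point of $Q$ is therefore within $C\rho$ of a rare example in $Q$.

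We now use a norming set argument from scattered data approximation (Wendland, 2005). Let $u\perp\mathcal S_+$ with $\|u\|\le1$, so that $u$ vanishes at the rare examples. Let $q$ be its Taylor polynomial at $w$ of degree less than $n$. By (5) and Markov's inequality for polynomials,

$$\max_Q|q|\le\epsilon_n+C\frac{n^2\rho}\sigma\max_Q|q|.$$

Hence $\max_Q|q|\le2\epsilon_n$. Chebyshev's growth bound, applied on the line through $z$ and the centre of $Q$, gives $|q(z)|\le C^n\epsilon_n$. Using (5) again, we get $|u(z)|\le m_+^{-2}$. Equivalently, $\mathrm{dist}_H(k_z,\mathcal S_+)\le m_+^{-2}$.

By (4), the projection $g$ of $F$ onto $\mathcal S_+$ satisfies $\|g-F\|\le C\sigma^{-D}m_+^{-2}\le C/m_+$. Apply Lemma 2. □

## 4. Relation to Nyström Approximation with Both Classes

We now identify the benchmark against which RankRC is measured. The first result adapts the Nyström analysis of Rudi et al. (2015) and the Gaussian approximation of Hamm and Steinwart (2021) to $\mathcal P(s,d)$. It includes the full kernel expansion as a special case.

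**Proposition 7.** *Let $s>0$, and let $\mathcal R$ contain the rare examples and the first $m_+$ majority examples. With the squared loss and the parameters* (3)*,*

$$\sup_{\mathcal P(s,d)}\mathbb E\,\mathrm{Reg}(\hat f_{\mathcal R})\lesssim m_+^{-s/(2s+d)}.$$

PROOF. Put $\sigma'=\sqrt2\,\sigma$ and

$$F=(G_{\sigma'}*\mathbb I_U)\,(G_{\sigma'}*\mathcal T_{\sigma'}\eta).$$

The first factor lies in $[0,1]$ and is at least $1-1/m_+$ on $\Sigma$. The second is uniformly within $C\sigma^s$ of $\eta$. Since $\eta=0$ almost everywhere outside $\Sigma$, we have $\|F-\eta\|_\mu\le C\sigma^s$.

The identity $G_{\sigma'}(x-z)G_{\sigma'}(x-w)=G_\sigma(x-\frac{z+w}2)\,G_{2\sigma}(z-w)$ shows that $F=G_\sigma*\psi$, where

$$\psi(v)=\int\mathbb I_U(v+h/2)\,\mathcal T_{\sigma'}\eta(v-h/2)\,G_{2\sigma}(h)\,dh.$$

Here $\|\psi\|_\infty\le C$ and $\|\psi\|_1\le C|U|$. Hence $\|F\|^2\lesssim\sigma^{-d}$ by (4).

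Let $g$ be the projection of $F$ onto $\mathcal S_{\mathcal R}$. Then $F-g$ vanishes on $\mathcal R$. On $\mathcal E$, inequality (6) for the two samples of size $m_+$ gives $\|F-g\|_\mu^2\le\nu\|F\|^2$. Apply Lemma 2. □

The matching lower bound follows from a standard hypercube construction.

**Proposition 8.** *Let $s>0$, and let $L$ and $C_0$ be sufficiently large. For any $m_-$, every learning rule $\hat f$ satisfies*

$$\sup_{\mathcal P(s,d)}\mathbb E\,\mathrm{Reg}(\hat f)\ge c\,m_+^{-s/(2s+d)}.$$

*For $d=D$, the same holds for the subclass in Theorem 6 when $c_0\le4^{-D}$.*

PROOF. We work in $\mathbb R^d\times\{0\}$ and extend $\eta$ constantly in the other coordinates. Let $P_-$ be uniform on $[-2,2]^d$. Let $p_0$ be a smooth density, supported inside this cube, that is constant and positive on $[0,1]^d$. Choose a smooth function $\varphi$, supported inside $[0,1]^d$, that has integral zero and equals $1$ and $-1$ on two congruent subcubes.

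Divide $[0,1]^d$ into $J=h^{-d}$ cells with corners $z_l$, where $1/h=\lceil m_+^{1/(2s+d)}\rceil$. For $\zeta\in\{\pm1\}^J$, give $P_+$ the density

$$p_0(x)+c_1h^s\sum_l\zeta_l\,\varphi\big((x-z_l)/h\big).$$

For a small constant $c_1$, all these pairs belong to the stated classes. Moreover, changing one sign changes the law of the data by at most $1/2$ in Kullback–Leibler divergence. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\zeta$ makes at least $J/4$ errors in expectation for some $\zeta$.

Let $Q_{\rm hi}$ and $Q_{\rm lo}$ be the unions of the rescaled subcubes on which the perturbation equals $c_1h^s$ and $-c_1h^s$. Their union does not depend on $\zeta$. Let $E$ be the half of this union, by volume, on which $\hat f$ is largest, with ties broken arbitrarily. Put $e=|Q_{\rm hi}\setminus E|=|Q_{\rm lo}\cap E|$. By (1), $\mathrm{Reg}(\hat f)\ge ch^se^2$.

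Estimate $\zeta_l$ according to which of the two subcubes of cell $l$ contains more of $E$. Each error contributes at least $ch^d$ to $2e$. Thus $\mathbb Ee\ge c$ for some $\zeta$, and Jensen's inequality gives the result. □

## 5. Saturation: An Infinitely Smooth Rare Class Example

We show that Theorem 4 does not extend beyond $s=2$ when $D>d$. Call a convex loss $\ell\ge0$ *standard* if it is the squared loss, or if it has all of the following properties:

- it is nonincreasing;
- its right derivative at $0$ is negative;
- $|g|\le C(1+\ell(z))$ for every $z$ and every $g\in\partial\ell(z)$.

The hinge, squared hinge, logistic and exponential losses are standard. So is the smoothed hinge of Tayal et al. (2018).

The example has two parts. In the first, rare examples lie on both sides of a quadratic zero of $\eta$, and wide Gaussians cannot rank them correctly. In the second, narrow Gaussians follow sampling noise. It is known that Gaussians centred on an algebraic set do not span a dense subspace of $H$ (see, e.g., Karvonen and Oates, 2026). Here the defect must be visible in the ordering itself.

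**Theorem 9.** *Let $D\ge d+1$, let $\kappa\ge1$, and let $\ell$ be a standard loss. Suppose that $m_+\le m_-\le m_+^\kappa$. For each large $m_+$ there is a pair $(P_+,P_-)$ with the following properties.*

*(i) For every $s$, the pair belongs to $\mathcal P(s,d)$ with constants $L,C_0$ that do not depend on $m_+$.*

*(ii) With probability tending to one as $m_+\to\infty$, simultaneously for all $\sigma>0$ and $\lambda>0$,*

$$\mathrm{Reg}(\hat f_+)\ge c\,\big(m_+\log^dm_+\big)^{-2/(4+d)}.$$

PROOF. *The distributions.* Write points as $(v,t)\in\mathbb R^d\times\mathbb R$, and set any further coordinates to zero. Let $e_1$ be the first unit vector of $\mathbb R^d$, and put

$$\delta=(m_+\log^dm_+)^{-1/(4+d)},\qquad h=\delta\log m_+.$$

Let $A_1=(h\mathbb Z^d\cap[0,1]^d)\times\{\delta\}$, and let $A_2=A_1+(3e_1,0)$. Each set has $N\asymp h^{-d}$ points. Put $\Delta=\sqrt{N/m_+}$, so that $\Delta\asymp\delta^2$. Let $v_0=-3e_1$, and define

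$$p_0=\frac{1-\delta^2/5}{2N},\qquad q_0=\frac1{4N}.$$

The two distributions have the following atoms.

| Point | Mass under $P_+$ | Mass under $P_-$ |
|---|---|---|
| each point of $A_1$ | $(1-\Delta)p_0$ | $q_0$ |
| each point of $A_2$ | $(1+\Delta)p_0$ | $q_0$ |
| $(v_0,\delta)$ and $(v_0,-\delta)$, each | $\delta^2/10$ | $1/10$ |
| $(v_0,0)$, $(v_0,1)$ and $(v_0,-1)$, each | $0$ | $1/10$ |

The posterior takes constant values $\eta_1<\eta_2$ on $A_1$ and $A_2$, with $\eta_2-\eta_1\asymp\delta^2$.

Choose fixed smooth cutoff functions $\chi_0,\chi_1,\chi_2:\mathbb R^d\to[0,1]$ with disjoint compact supports. Let them equal one at $v_0$, on $[0,1]^d$ and on $[0,1]^d+3e_1$, respectively. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one for $|t|\le1/2$ and to zero for $|t|\ge1$. Then

$$\eta(v,t)=\eta_1\chi_1(v)+\eta_2\chi_2(v)+\chi_0(v)\chi(t)\frac{t^2}{1+t^2}$$

is a version of the posterior with values in $[0,1]$. Each of its derivatives is bounded independently of $m_+$. The support of $P_+$ lies in two unit $d$-cubes and two further points. This proves (i).

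*Wide kernels.* Suppose that $\sigma\ge\sqrt2\,\delta$. Every rare example has $t=\pm\delta$. For any $f\in\mathcal S_+$ there is therefore a number $c_f$ such that

$$f(v_0,t)+f(v_0,-t)=c_f\,\Phi(t),\qquad\Phi(t)=e^{-t^2/\sigma^2}\cosh(2t\delta/\sigma^2).$$

For $t\ge0$ we have $(\log\Phi)'(t)\le-2t/\sigma^2+4t\delta^2/\sigma^4\le0$. Hence $\Phi(0)\ge\Phi(\delta)\ge\Phi(1)$.

If $c_f\ge0$, then one of the points $(v_0,\pm\delta)$ scores no higher than $(v_0,0)$. If $c_f<0$, then one of them scores no higher than one of $(v_0,\pm1)$. These atoms have $\mu$-mass at least $1/20$, and the difference in $\eta$ is $\delta^2/(1+\delta^2)$. By (1), $\mathrm{Reg}(f)\ge c\delta^2$ for every $f\in\mathcal S_+$.

*Sampling noise.* For $a\in A_1\cup A_2$, let $\hat p_a$ and $\hat q_a$ be its empirical masses in the two classes. Define

$$X_a=\frac{\hat p_a-p_0}{\sqrt{p_0/m_+}},\qquad Y_a=\frac{\hat q_a-q_0}{\sqrt{q_0/m_-}}.$$

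Both $N$ and $m_+/N$ tend to infinity at polynomial rates. By the central limit theorem, $(X_a,Y_a)$ converges to a Gaussian vector with identity covariance. Its mean is $(-1/\sqrt2,0)$ for $a\in A_1$ and $(1/\sqrt2,0)$ for $a\in A_2$. The vectors of two different atoms are asymptotically independent.

The atoms within each set are exchangeable. Chebyshev's inequality and a union bound for empty atoms therefore show that the following event has probability tending to one.

- Every atom of $A_1\cup A_2$ contains examples of both classes.
- For each choice of signs $\zeta,\zeta'$, each of $A_1$ and $A_2$ has at least $cN$ atoms with $\zeta X_a\ge1$ and $\zeta'Y_a\ge1$.

This event does not involve $\sigma$ or $\lambda$. We work on it from now on.

*Narrow kernels.* Suppose that $\sigma<\sqrt2\,\delta$, and write $f=\hat f_+$. The kernel value between $a\in A_1\cup A_2$ and any other atom is at most $\xi=\exp(-\frac12\log^2m_+)$.

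Since $k_a\in\mathcal S_+$, optimality in (2) provides subgradients $g_{ij}\in\partial\ell(f(x_i)-f(x_j))$ such that

$$\lambda f(a)=-\frac1{m_+m_-}\sum_{i,j}g_{ij}\big(k(x_i,a)-k(x_j,a)\big).$$

The empirical loss of $f$ is at most $\ell(0)$, so the average of $|g_{ij}|$ is bounded by a constant. Hence

$$\lambda f(a)=-\frac1{m_+m_-}\sum_{i,j}g_{ij}\big(\mathbb I[x_i=a]-\mathbb I[x_j=a]\big)+O(\xi). \tag{11}$$

Let $\theta$ minimize the strongly convex function

$$\theta\mapsto p_0\,\hat E_-\ell(\theta-f(x_j))+q_0\,\hat E_+\ell(f(x_i)-\theta)+\lambda\theta^2/2.$$

There are subgradients $g_j\in\partial\ell(\theta-f(x_j))$ and $g_i'\in\partial\ell(f(x_i)-\theta)$ such that

$$\lambda\theta=p_0\alpha-q_0\beta,\qquad\alpha=-\hat E_-g_j,\qquad\beta=-\hat E_+g_i'.$$

Suppose that $f(a)>\theta$. By monotonicity of subgradients, $g_{ij}\ge g_j$ when $x_i=a$, and $g_{ij}\le g_i'$ when $x_j=a$. Then (11) gives $\lambda\theta<\hat p_a\alpha-\hat q_a\beta+C\xi$. The inequalities reverse when $f(a)<\theta$. With $B_a=(\hat p_a-p_0)\alpha-(\hat q_a-q_0)\beta$, we conclude that

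$$B_a\ge C\xi\ \Rightarrow\ f(a)\ge\theta,\qquad B_a\le-C\xi\ \Rightarrow\ f(a)\le\theta. \tag{12}$$

We claim that $|\alpha|+|\beta|\ge c/m_-$.

For a nonincreasing loss, all subgradients are nonpositive. Take an atom that contains both classes. If its score is at least $\theta$, one $g_j$ is at most $\ell'(0+)<0$. Otherwise one $g_i'$ is at most $\ell'(0+)$. This proves the claim in that case.

For the squared loss, put $z_{ij}=f(x_i)-f(x_j)$ and let $\bar z$ be the average of the $z_{ij}$. Optimality of $f$ under rescaling shows that $\bar z$ is at least the average of the $z_{ij}^2$, and hence at least $\bar z^2$. Thus $\bar z\le1$ and $\alpha+\beta=4-2\bar z\ge2$. The claim follows.

Both $\sqrt{p_0/m_+}$ and $\sqrt{q_0/m_-}$ are at least $1/m_-$. Choosing the signs $\zeta,\zeta'$ appropriately, we obtain $cN$ atoms of $A_1$ with $B_a\ge c/m_-^2$. In the same way we obtain $cN$ atoms of $A_2$ with $B_a\le-c/m_-^2$.

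Since $m_-\le m_+^\kappa$, we have $c/m_-^2>C\xi$ for large $m_+$. By (12), the first group scores at least $\theta$ and the second at most $\theta$. Both groups have $\mu$-mass bounded below, while $\eta$ is larger on the second by at least $c\delta^2$. Inequality (1) gives $\mathrm{Reg}(f)\ge c\delta^2$. This completes the proof. □

For $s>2$, condition (A1) implies the same condition with exponent $2$ and a larger constant. Indeed, $p_x$ is bounded by $1+L$ on the unit ball, so its coefficients are bounded uniformly in $x$. Theorem 4 then applies with exponent $2$, and our results combine as follows.

**Corollary 10.** *Let $D\ge d+1$ and $m_+\le m_-\le m_+^\kappa$, and let $L,C_0$ be sufficiently large. Put $\bar s=\min(s,2)$. Up to logarithmic factors, the minimax expected regret over $\mathcal P(s,d)$ is $m_+^{-s/(2s+d)}$. The worst-case expected regret of RankRC with the squared loss, under the best rule for choosing $\sigma$ and $\lambda$, is*

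$$m_+^{-\bar s/(2\bar s+d)}.$$

*No other standard loss achieves a better exponent. In this setting, RankRC is therefore minimax optimal up to logarithmic factors if and only if $s\le2$.* □

## 6. Conclusion

We have determined when a Gaussian kernel ranker can do without majority kernel functions. With the squared ranking loss, the rare class alone gives the minimax AUC rate, up to logarithmic factors, for every majority distribution compatible with a posterior of smoothness $s\le2$. Two facts explain this. A nonnegative function of such smoothness cannot vanish close to a point where it is appreciable. In addition, a regularized Gaussian fit does not carry its errors far.

Beyond smoothness two, the geometry of the majority class matters. A density bounded below around the rare class keeps RankRC optimal. Without it, when $D>d$ and the imbalance is polynomial, RankRC can lose a power of $m_+$ however it is tuned. Doubling the number of kernel functions by adding majority examples removes this loss.

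Some questions remain. When $d=D\ge2$, Theorem 9 applied in dimension $d-1$ shows that RankRC is suboptimal for $s>2d/(d-1)$, but we have not found its exact exponent in that case. The lower bound concerns regularized loss minimization with one common bandwidth, so variable bandwidths might avoid it. It would also be useful to extend the upper bounds to other consistent losses and to multi-level ranking.
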